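# A Variance Penalty Makes Bayesian Policy Evaluation Valid in Gaussian-Process and Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to certify a fixed policy when the dynamics are learned from data collected non-adaptively. Posterior quantiles of the value can have zero frequentist coverage. We show that a penalty proportional to the posterior *variance* of the dynamics repairs them, at every sample size and every failure probability δ ≤ 1/2. For well-specified dynamics that are linear in finitely or infinitely many features, with known Gaussian noise, the required quantile depends only on δ and on a bound for the prior norm of the true parameter. The policy may be history dependent and the costs discontinuous. The constants in the penalty and in the quantile are optimal. With a flat prior and bounded rewards, the certificate is optimal on every instance up to an explicit second-order term. We also prove validity for any system driven by finitely many unknown categorical distributions, such as a factored MDP, under a Dirichlet(5/2) prior. In both settings a robust formulation remains valid, with the penalty, when its uncertainty set is shrunk to a dimension-free radius.

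## 1 Introduction

The dynamics of a Markov decision process (MDP) are usually estimated, so the computed value of a policy may overstate its true value. Robust MDPs [2, 3, 4] take the worst case over a confidence region. This gives a guarantee, but the region grows with the number of parameters. The percentile approach [5] reports a posterior quantile of the value. It is far less conservative, and it applies to Gaussian-process dynamics [6], but its guarantee holds only on average over the prior.

Xu and Mannor [1] proposed nested uncertainty sets as a compromise. They close by discussing two issues: how to shrink an uncertainty set in a principled way, and how distributional robustness can be combined with a full Bayesian generative model. We take up the statistical side of both. How far may the set be shrunk, and how much robustness must be added to a Bayesian model, if the result is to remain a guarantee for the true system?

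It turns out that one outer level of very small weight is enough. Throughout, the policy is fixed in advance, the data are collected non-adaptively, and δ ≤ 1/2. Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta)$.

- For feature-linear dynamics with known Gaussian noise, a penalty equal to the posterior variance makes the posterior quantile at tail probability $\Phi(-\sqrt{z^2+b^2})$ a confidence bound. Here $b$ bounds the prior norm of the true parameter, and $b=0$ for a flat prior. An uncertainty ellipsoid of radius $\sqrt{z^2+b^2}$ is also valid (Theorem 1).
- With a flat prior and bounded rewards, no valid procedure improves on this certificate beyond a second-order term, on any instance (Theorem 2).
- For categorical distributions with $B$ outcomes and $N$ samples, shared among states in any way, a penalty of $7B/(2N)$ suffices under a Dirichlet(5/2) prior (Theorem 3).

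Existing guarantees for learned nonlinear dynamics use confidence sets whose radius grows with the dimension or the information gain [7, 8], or penalties on the scale of the predictive standard deviation [9]. For a fixed design the information gain can be removed for the prediction at a single point [10], which is a linear functional. Small uncertainty sets have been justified in the Bayesian sense [11] and asymptotically [12, 13]; the finite-sample bound of [13] again pays for the dimension. Other finite-sample bounds restrict the class of value functions [14, 15], which we do not. For the mean of a bounded variable, finite-sample validity of a Dirichlet quantile was conjectured by Gaffke [16] and recently proved by Vlassis and Thomas [17]; see also [18]. We know of no published counterpart for policy values under Gaussian-process or factored dynamics.

**Motivating example.** A vehicle is displaced by $y\sim\mathcal N(\theta,1)$ and hits an obstacle if $|y|\le1$. Suppose that the true drift is $\theta=0$. Every other drift gives a smaller collision probability. Hence every upper quantile of an atomless posterior lies below the true risk, whatever the data. The same happens if a failure occurs when two tosses of one fair coin differ. Thus, when the value has an interior extremum, a smooth prior cannot provide a guarantee, and the correction must enter the objective.

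## 2 Preliminaries and Problem Setup

We describe a policy and its environment together.

**Definition 1.** A *system* generates inputs $x_t$ and outputs $y_t$ in standard Borel spaces. The law of $x_1$ is known. Given the history $h_t=(x_1,y_1,\dots,x_t)$, the output $y_t$ has density $p_\theta(\cdot|x_t)$. Then $x_{t+1}$ is drawn from a known kernel given $(h_t,y_t)$. For measurable costs $c_t(h_t)\ge0$ and a penalty $\varepsilon(x)\ge0$, set
$$J(\theta)=\sum_{t\ge1}\mathbb E_\theta\,c_t(h_t),\qquad J^\varepsilon(\theta)=\sum_{t\ge1}\mathbb E_\theta\Big[c_t(h_t)\exp\sum_{i<t}\varepsilon(x_i)\Big].$$
Both may be infinite.

In an MDP, $x_t$ is the state-action pair and $y_t$ is the next state. History-dependent policies and known observation models are part of the known kernel. In a factored MDP, each state variable is updated in its own step.

The true parameter is $\theta^*$, and $\mathbb E^*=\mathbb E_{\theta^*}$. We write $\mathbb P$ for the law of the data and $\Pi$ for the posterior. The upper posterior quantile of a function $F$ is
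$$Q_\alpha(F)=\sup\{c:\ \Pi(F(\theta)\ge c)\ge\alpha\}.$$

**Assumption 1.** (i) The system, including the policy and the costs, does not depend on the observed outputs. (ii) The data are independent outputs drawn from $p_{\theta^*}$ at inputs fixed in advance. (iii) $0<\delta\le1/2$.

Random inputs that are independent of the noise are covered by conditioning. Our starting point is the lower bound that underlies expectation-maximization in control [19].

**Lemma 1.** *Let $\nu(A)=\sum_t\mathbb E^*[c_t\,\#\{i<t:(x_i,y_i)\in A\}]$. Suppose that $J(\theta^*)$ and $\nu$ are finite. Whenever the integral exists,*
$$J^\varepsilon(\theta)\ge J(\theta^*)+S(\theta),\qquad S(\theta)=\int\Big[\log\frac{p_\theta(y|x)}{p_{\theta^*}(y|x)}+\varepsilon(x)\Big]d\nu(x,y).$$

*Proof.* Change measure from $\theta$ to $\theta^*$ in each term of $J^\varepsilon$, dropping histories that are impossible under $\theta^*$. Then use $e^s\ge1+s$. ∎

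The measure $\nu$ is unknown but does not depend on the observed outputs. So it suffices to control the posterior probability of $S\ge0$ for each fixed $\nu$.

We may *localize* when proving validity. Replace $c_t$ by $\min(c_t,K)$, and by zero if $t>K$, or if some $\varepsilon(x_i)$ or the norm of some Gaussian noise vector before time $t$ exceeds $K$. This lowers $J^\varepsilon$ and makes $\nu$ finite, and the true localized cost increases to $J(\theta^*)$ as $K\to\infty$. If the claimed bound holds with probability at least $1-\delta$ for each $K$, then with that probability it holds for infinitely many $K$. It then holds for the original costs.

## 3 Certified policy evaluation: The Gaussian case

Let $\Theta$ be $\mathbb R^D$ or $\ell^2$, and let $\Psi(x):\Theta\to\mathbb R^d$ be a known bounded linear map, measurable in $x$. The outputs are
$$y=\Psi(x)\theta^*+w,\qquad w\sim\mathcal N(0,I_d).$$
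Known offsets and known nonsingular noise covariances reduce to this form.

Stack the data as $\bar y=X\theta^*+W$. For a prior precision $\rho\ge0$, put
$$V=X^\top X+\rho I,\qquad\hat\theta=V^{-1}X^\top\bar y,\qquad \varepsilon(x)=\operatorname{tr}\big(\Psi(x)V^{-1}\Psi(x)^\top\big).$$
The flat prior $\rho=0$ is allowed when $\Theta=\mathbb R^D$ and $X^\top X$ is invertible. A posterior draw is $\theta=\hat\theta+V^{-1/2}Z$, where $Z$ has independent standard normal coordinates. Thus $\varepsilon(x)$ is the posterior variance of $\Psi(x)\theta$, summed over coordinates.

In infinite dimension, $\Psi(x)\theta$ denotes the series in the coordinates of $Z$. It converges almost surely for each $x$, and we set it to zero where it diverges. With $\rho=1$ this is Gaussian-process regression, and $\|\theta^*\|$ can be taken to be the kernel norm of the true dynamics.

**Theorem 1.** *Let Assumption 1 hold, let $\rho\|\theta^*\|^2\le b^2$, and put $R=\sqrt{z^2+b^2}$. Each of the following holds with probability at least $1-\delta$:*

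1. $J(\theta^*)\le Q_{\Phi(-R)}(J^\varepsilon)$;
2. $J(\theta^*)\le\sup\{J^{\varepsilon/2}(\theta):\ \theta\in\Theta,\ \|V^{1/2}(\theta-\hat\theta)\|\le R\}$.

For a flat prior we take $b=0$, and part 1 uses the nominal level $\delta$. The ellipsoid of part 2 then contains $\theta^*$ with probability $\Pr(\chi_D^2\le z^2)$, which vanishes as $D$ grows. The penalty is twice the expected one-step relative entropy between a posterior draw and the estimate, as in Akaike's correction [20].

For bounded rewards the correction can be made additive. Let $r(x)\in[0,1]$, $\gamma\in(0,1]$ and $T\le\infty$, and write
$$u(\theta,r)=\mathbb E_\theta\sum_{t=1}^T\gamma^{t-1}r(x_t),\qquad H=\sum_{t=1}^T\gamma^{t-1}<\infty .$$

**Corollary 1.** *Put $\beta=H(1-e^{-\varepsilon})\le H\varepsilon$, and let*
$$L=-Q_{\Phi(-R)}\big(-u(\cdot,r-\beta)\big)$$
*be the lower posterior quantile of the penalized value. Under the conditions of Theorem 1, $\mathbb P(u(\theta^*,r)\ge L)\ge1-\delta$.*

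*Proof.* The construction is a two-level nested set in the sense of [1]. With confidence $\lambda(x)=e^{-\varepsilon(x)}$ the model is trusted, and otherwise all future reward may be lost. Let $\lambda_t=\lambda(x_t)$ and $P_t=\prod_{i<t}\lambda_i$. For $t\le T$ take
$$c_t=\gamma^{t-1}P_t\,\big(1-r(x_t)+\beta(x_t)\big).$$
The penalty cancels $P_t$, so $J^\varepsilon(\theta)=H-u(\theta,r-\beta)$. On every path,
$$\sum_t\gamma^{t-1}(1-P_t)=\sum_t\gamma^{t-1}\sum_{i<t}P_i(1-\lambda_i)\le\sum_i\gamma^{i-1}P_i\,\beta(x_i).$$
Hence $J(\theta^*)\ge H-u(\theta^*,r)$, and Theorem 1 applies. ∎

Replacing $r$ by $1-r$ gives an upper bound. The next theorem shows how little is lost.

**Theorem 2.** *In the setting of Corollary 1, suppose that $\kappa=H^2\sup_x\varepsilon(x)$ is finite. Then $u(\cdot,r)$ is differentiable at $\theta^*$. Put $u^*=u(\theta^*,r)$ and $\sigma=\|V^{-1/2}\nabla_\theta u(\theta^*,r)\|$.*

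1. *With probability at least $1-\delta$, we have $u^*-L\le2R\sigma+(4+6R^2)\kappa$.*
2. *Let $\rho=b=0$, so that $R=z$. Let $L'$ be any statistic that is a $(1-\delta)$ lower confidence bound on $u(\theta,r)$ for every $\theta$. With probability at least $\delta$, we have $u^*-L'\ge2z\sigma-2z^2\kappa$.*

Suppose that $N$ observations give $\sup_x\varepsilon(x)=O(D/N)$. For fixed $\delta$ and a flat prior, the gap is then $2z\sigma+O(H^2D/N)$. By comparison, the worst case over a confidence ellipsoid has a first-order gap of about $\sqrt D\,\sigma$.

### 3.1 Proof of Theorem 1

We first show that, for half of all data sets, the posterior gives probability at least one half to $S\ge0$ once the prior bias is removed. Isoperimetry then supplies the smaller values of $\delta$. We use three facts about a finite or infinite standard Gaussian sequence $Z$.

- **(G1)** If $\varphi$ is concave on $\mathbb R^n$ and $\varphi(Z)$ is integrable, then $\Pr(\varphi(Z)\ge\mathbb E\varphi(Z))\ge1/2$ [21]. This passes to $L^1$ limits, and hence to the quadratic functions of infinite sequences used below.
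- **(G2)** If $\Pr(Z\in E)\ge1/2$, then with probability at least $\Phi(t)$, $Z$ is the sum of a point of $E$ and a vector of norm at most $t$ [22].
- **(G3)** $\Pr(Z+v\in E)\ge\Phi\big(\Phi^{-1}(\Pr(Z\in E))-\|v\|\big)$ for every $v$ of finite norm [23].

Localize. Define $M:\Theta\to L^2(\nu;\mathbb R^d)$ by $(MY)(x,y)=\Psi(x)V^{-1/2}Y$. Its Hilbert–Schmidt norm satisfies $\|M\|_{HS}^2=\int\varepsilon\,d\nu<\infty$. Therefore $MZ$ is a well-defined Gaussian element of $L^2(\nu;\mathbb R^d)$. Regard $w=y-\Psi(x)\theta^*$ as a fixed element of the same space. For $\theta=\theta^*+V^{-1/2}Y$,
$$S(\theta)=\langle w,MY\rangle-\tfrac12\|MY\|^2+\|M\|_{HS}^2 .\tag{1}$$

Let $A=V^{-1/2}X^\top$. A posterior draw corresponds to $Y=\hat Y+Z$, where
$$\hat Y=AW-\rho V^{-1/2}\theta^*.$$
Since $AA^\top+\rho V^{-1}=I$, the block operator $[A,\ \sqrt\rho\,V^{-1/2}]$ has norm at most one. Applying it to $(W-W_0,\,-\sqrt\rho\,\theta^*)$ gives
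$$\|W-W_0\|\le z\quad\Longrightarrow\quad\|\hat Y-AW_0\|\le R.\tag{2}$$

Put $\varphi(Y)=\langle w,MY\rangle-\frac12\|MY\|^2+\frac12\|M\|_{HS}^2$. The function $\varphi(AW)$ is concave in $W$, with mean $\frac12(\|M\|_{HS}^2-\|MA\|_{HS}^2)\ge0$. By (G1) it is nonnegative with probability at least $1/2$. By (G2) and (2), with probability at least $1-\delta$ there is a point $Y_0\in\Theta$ with
$$\varphi(Y_0)\ge0,\qquad\|\hat Y-Y_0\|\le R.$$
The function $\varphi$ is the term $S$ of Lemma 1 for the penalty $\varepsilon/2$. This proves part 2.

For part 1, evaluate (1) at $Y=Y_0+Z$. The result is concave in $Z$ with mean $\varphi(Y_0)\ge0$, so by (G1) it is nonnegative with probability at least $1/2$. Moving the center from $Y_0$ to $\hat Y$ and using (G3) gives $\Pi(S\ge0)\ge\Phi(-R)$. Lemma 1 completes the proof. ∎

### 3.2 Proof of Theorem 2

Take $c_t=\gamma^{t-1}r(x_t)$ for $t\le T$, without localizing. Then $\nu$ has mass at most $H^2$, $w\in L^2(\nu)$, and $\|M\|_{HS}^2\le\kappa$. With $a=M^\top w$, Lemma 1 with zero penalty gives
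$$u(\theta,r)\ge u^*+\langle a,Y\rangle-\tfrac12\|MY\|^2.\tag{3}$$
Replacing $r$ by $1-r$ changes $a$ to $-a$, because each noise term is conditionally centered. Hence
$$|u(\theta,r)-u^*-\langle a,Y\rangle|\le\tfrac12\kappa\|Y\|^2\qquad(Y\in\Theta).\tag{4}$$
This proves differentiability and shows that $\sigma=\|a\|$.

Let $\chi(Y)=\langle a,Y\rangle-\frac32\|MY\|^2$. Both $\chi(AW)$ and $\chi(Z)$ have mean at least $-3\kappa/2$. By (G1), (G2) and (2), with probability at least $1-\delta$ we can write $\hat Y=Y_1+v_1$, with $\chi(Y_1)\ge-3\kappa/2$ and $\|v_1\|\le R$.

Fix $R'>R$. With posterior probability at least $\Phi(R')$, we can likewise write $Z=Y_2+v_2$, with $\chi(Y_2)\ge-3\kappa/2$ and $\|v_2\|\le R'$. Then (3) and the Cauchy–Schwarz inequality give
$$u(\theta,r)-u^*\ge\chi(Y_1)+\chi(Y_2)+\chi(v_1+v_2)\ge-3\kappa-(R+R')\sigma-\tfrac32\kappa(R+R')^2.$$
Also $u(\theta,\beta)\le\kappa$. Letting $R'\downarrow R$ proves part 1.

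Part 2 is immediate if $\sigma=0$. Otherwise let $\theta'$ correspond to $Y=-2za/\sigma$. The means of the data under $\theta'$ and $\theta^*$ are at distance $2z$. The event $L'\le u(\theta',r)$ has probability at least $\Phi(z)$ under $\theta'$. By (G3) it has probability at least $\Phi(-z)=\delta$ under $\theta^*$. Finally, (4) gives $u(\theta',r)\le u^*-2z\sigma+2z^2\kappa$. ∎

**Remark.** The penalty does not depend on $\delta$. To select among $K$ policies fixed in advance, it suffices to replace $\delta$ by $\delta/K$.

## 4 Certified policy evaluation: The categorical case

Now $\theta^*=(p_1,\dots,p_m)$, where $p_j$ is a distribution on $B_j$ outcomes. Each input $x$ calls a known distribution $j(x)$. A distribution may be called from many states and any number of times. This includes factored MDPs, queueing networks with discrete inputs, and fault trees with repeated component types.

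We observe independent counts $k_j\sim\mathrm{Multinomial}(N_j,p_j)$ with $N_j\ge1$. Under the posterior, the $\theta_j$ are independent and $\theta_j\sim\mathrm{Dirichlet}(k_j+5/2)$. Put
$$\varepsilon(x)=\varepsilon_{j(x)},\qquad\varepsilon_j=\frac{7B_j}{2N_j},\qquad\tilde N_j=N_j+2B_j,\qquad\tilde p_j=\frac{k_j+2}{\tilde N_j}.$$

**Theorem 3.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$:*

1. $J(\theta^*)\le Q_\delta(J^\varepsilon)$;
2. $J(\theta^*)\le\sup\{J^\varepsilon(\theta):\ \sum_j\tilde N_j\,\mathrm{KL}(\tilde p_j\|\theta_j)\le z^2/2\}$.

Corollary 1 carries over with $R=z$ and the same proof.

### 4.1 Proof of Theorem 3

Facts (G1)–(G3) are not available here. We replace the counts by a continuous vector (Lemma 2), bound its likelihood root by a Gaussian tail (Lemma 3), and compare the posterior with the same tail (Lemma 4). Bounds of this type are known for one-dimensional families [24, 25, 26] and, up to a factor, for linear Dirichlet sums [27].

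After localization, Lemma 1 gives deterministic weights $n_{ji}\ge0$, vanishing where $p_{ji}=0$, such that
$$S(\theta)=\sum_{j,i}n_{ji}\Big(\log\frac{\theta_{ji}}{p_{ji}}+\varepsilon_j\Big).$$
Write $|n_j|=\sum_in_{ji}$ and discard every $j$ with $|n_j|=0$. If none remains, there is nothing to prove. Let $\Delta$ be the product of the open simplices on the supports of the $p_j$, whose sizes are $b_j\le B_j$. Let $\hat q\in\Delta$ have density
$$f(q)\propto\exp\Big(-\sum_jN_j\,\mathrm{KL}(q_j\|p_j)\Big).$$

**Lemma 2.** *There is a coupling with $N_j\hat q_{ji}\le k_{ji}+2$ for all $j,i$.*

*Proof.* We treat each $j$ separately and drop the index, adapting the basic coupling of zero-range processes [28]. The vector $y=N\hat q$ has density proportional to $\prod_ig(y_i)p_i^{y_i}$ on $\{\sum_iy_i=N\}$, where $g(s)=(e/s)^s$. Condition on the fractional parts of $y$, and let $l=\lfloor y\rfloor$.

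Consider the chain in which one unit leaves site $i$ at rate
$$d_i=\mathbf 1\{l_i\ge1\}\,\frac{g(y_i-1)}{g(y_i)}$$
and lands at a site drawn from $p$. It is irreducible, and by detailed balance its stationary law is the conditional law of $l$. For $s\ge1$, the ratio $g(s-1)/g(s)=\exp\int_{s-1}^s\log t\,dt$ lies in $[s-1,s]$. Thus $d_i\ge o_i:=(l_i-1)_+$ and $\sum_id_i\le N$. The multinomial law of $k$ is stationary for the same kind of chain with departure rates $k_i$.

We couple the two chains on the nonempty set $\{l\le k+1\}$, where $o_i\le k_i$. At rate $o_i$, both remove a unit from site $i$. The remaining departures of $l$ have total rate at most $N-\sum_io_i$, which is the remaining total rate of $k$. Pair all of them, proportionally, with remaining departures of $k$. Paired units land at the same site, and unpaired units of $k$ move alone.

A remaining departure of $k$ from site $i$ requires $k_i>o_i$. Every arrival of $l$ comes with an arrival of $k$ at the same site. So $l\le k+1$ is preserved. The long-run average law of this finite chain, from a fixed start, is a coupling that is measurable in the fractional parts. Finally, $y\le l+1\le k+2$. ∎

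Define $\omega_j=|n_j|/N_j$, $C=\sum_jB_j\omega_j$, and
$$\ell(q)=C+\sum_{j,i}n_{ji}\log\frac{q_{ji}}{p_{ji}},\qquad q_j^\tau=\frac{N_jq_j+\tau n_j}{N_j+\tau|n_j|}.$$
Differentiation in $\tau$ verifies the identity
$$\Lambda_q(\tau):=\int_0^\tau\ell(q^s)\,ds=\tau\,\ell(q^\tau)-\sum_jN_j\,\mathrm{KL}(q_j\|q_j^\tau).\tag{5}$$
Let $\mathcal R(q)=\big(-2\inf_{\tau\ge0}\Lambda_q(\tau)\big)^{1/2}$.

**Lemma 3.** *For $z\ge0$, $\mathbb P(\mathcal R(\hat q)>z)\le\Phi(-z)$.*

*Proof.* Consider the vector field $v_j(q)=(n_j-|n_j|q_j)/N_j$. Let $U_j$ take the value $n_{ji}/q_{ji}$ with probability $q_{ji}$, and put $s_j(q)=\operatorname{Var}(U_j)/N_j$. Direct computation gives $v\cdot\nabla\ell=\sum_js_j$ and
$$\sum_jN_j\,v_j(q)\cdot\log\frac{q_j}{p_j}=\ell(q)-C-\sum_j|n_j|\,\mathrm{KL}(q_j\|p_j)\le\ell(q)-C.\tag{6}$$

All the $s_j$ vanish only at the point $(n_j/|n_j|)_j$, where $\ell\ge C>0$. Hence $\Sigma=\{\ell=0\}$ is a smooth hypersurface transverse to $v$. Both the forward flow of $v$ and the path $q^\tau$ stay in $\Delta$ and converge to that point. Along them $\ell$ increases at rates $\sum_js_j$ and $\sum_js_j/(1+\tau\omega_j)$ respectively. So, if $\ell(q)<0$, each crosses $\Sigma$ exactly once. If $\ell(q)\ge0$, then $\mathcal R(q)=0$.

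*Step 1: $\mathbb P(\ell(\hat q)<0)\le1/2$.* Use as coordinates a point $\xi\in\Sigma$ and the flow time $t$ from $\xi$. By Liouville's formula and (6), the density $f_\xi(t)$ in these coordinates satisfies
$$(\log f_\xi)'=v\cdot\nabla\log f+\operatorname{div}v\ \ge\ C-\ell(t)-\sum_j(b_j-1)\omega_j\ \ge\ -\ell(t).$$
Moreover $\ell''(t)=-\sum_j\operatorname{Cov}(U_j,U_j^2)/N_j^2\le0$, because $U_j\ge0$. Since $\ell(0)=0$, concavity gives $\int_{-t}^t\ell\le0$. Therefore $f_\xi(t)\ge f_\xi(-t)$ whenever $t>0$ and time $-t$ lies in $\Delta$. Integrating over $\xi$ and $t$ proves the claim.

*Step 2: the tail given $\ell<0$.* Now use as coordinates the crossing time $\tau>0$ and the point $\xi=q^\tau\in\Sigma$. Then $q=\xi-\tau v(\xi)$. For fixed $\xi$, the coordinate $\tau$ ranges over an interval starting at zero. By (5),
$$\mathcal R^2/2=I(\tau):=\sum_jN_j\,\mathrm{KL}(q_j\|\xi_j).$$

Since $dq_j=(1+\tau\omega_j)\,d\xi_j-v_j(\xi)\,d\tau$, the Jacobian equals a function of $\xi$ times
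$$\prod_j(1+\tau\omega_j)^{b_j-1}\ \sum_j\frac{s_j(\xi)}{1+\tau\omega_j}.$$
Its logarithmic derivative in $\tau$ is at most $\sum_j(b_j-1)\omega_j$. Next,
$$\log f(q)=-I(\tau)-\sum_jN_j\,q_j\cdot\log(\xi_j/p_j)+\text{const}.$$
By (6) at $\xi$, the derivative of $\log f+I$ in $\tau$ is at most $-C$. So the conditional density of $\tau$ has the form $e^{-I}h$, with $(\log h)'\le-\omega$, where $\omega=\sum_j\omega_j$.

Write $v=v(\xi)$. We have $I(0)=I'(0)=0$, and
$$I''=\sum_{j,i}N_j\frac{v_{ji}^2}{q_{ji}}>0,\qquad I'''=\sum_{j,i}N_j\frac{v_{ji}^3}{q_{ji}^2}.$$
If $v_{ji}<0$, then $q_{ji}\ge\xi_{ji}$ and $v_{ji}\ge-\omega_j\xi_{ji}$. Hence $I'''\ge-\omega I''$. It follows that $2II''-I'^2+2\omega II'$ has a nonnegative derivative, and so is nonnegative. Dividing by $2II'$ gives
$$(\log\mathcal R')'=\frac{I''}{I'}-\frac{I'}{2I}\ge-\omega .$$

The conditional density of $\mathcal R$ is thus $e^{-\mathcal R^2/2}$ times the nonincreasing function $h/\mathcal R'$, on an interval starting at zero. Such a law is dominated by the half-normal law, so its mass above $z$ is at most $2\Phi(-z)$. Step 1 finishes the proof. ∎

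**Lemma 4.** *Let $s_0>0$ and $z\ge0$. Let $\mu\ge0$ be a function with $\int_{s_0}^\infty\mu(s)\,ds/s<\infty$. Suppose that a random variable $S$ satisfies*
$$\Lambda(\tau):=\log\mathbb Ee^{\tau S}=c\tau+\tau^2\int_{s_0}^\infty\frac{\mu(s)\,ds}{s+\tau}\ \ge\ -\frac{z^2}2\qquad\text{for all }\tau\ge0.$$
*Then $\Pr(S\ge0)\ge\Phi(-z)$.*

*Proof.* We use the saddle-point substitution of Lugannani and Rice [29], on a contour of the kind studied in [30]. By continuity we may assume $z>0$.

Add to $S$ independent variables $\mathcal N(0,2\eta)$ and $(\eta-\mathrm{Gamma}(\eta,1))/s_0$. This increases $\Lambda$: it adds $\eta\tau^2$, and it adds $\eta/s^2$ to $\mu$. Since $[0,\infty)$ is closed, it suffices to treat this case and let $\eta\downarrow0$.

Next decrease $c$ until $\min_{\tau\ge0}\Lambda=-z^2/2$, attained at some $\tau_0>0$. This can only reduce $\Pr(S\ge0)$. With $s_1=s_0+\tau_0$, expansion at $\tau_0$ gives
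$$F(\zeta):=\Lambda(\tau_0+\zeta)+\frac{z^2}2=\zeta^2G(\zeta),\qquad G(\zeta)=\eta+\int_{s_1}^\infty\frac{\mu_1(s)\,ds}{s+\zeta}.$$
Here $\mu_1(s)=\mu(s-\tau_0)(s-\tau_0)^2/s^2$ is locally bounded away from zero. These functions are analytic off $(-\infty,-s_1]$.

*The contour.* For $\zeta=\varrho e^{i\vartheta}$ with $0<\vartheta<\pi$,
$$\frac{\operatorname{Im}F(\zeta)}{\varrho^2\sin\vartheta}=2\eta\cos\vartheta+\int\frac{2s\cos\vartheta+\varrho}{|s+\zeta|^2}\,\mu_1(s)\,ds .$$
The fraction in the integral has derivative $2s^3/|s+\zeta|^4>0$ with respect to $\cos\vartheta$. The right side is positive at $\vartheta=\pi/2$. As $\vartheta\uparrow\pi$, the fraction decreases to $(\varrho-2s)/(s-\varrho)^2$. So the right side has a negative limit if $\varrho<s_1$, and tends to $-\infty$ otherwise.

Thus each $\varrho>0$ has a unique, simple zero $\vartheta(\varrho)\in(\pi/2,\pi)$. These zeros form a smooth curve on which $F$ is real and $F'\ne0$. Since $G\to\eta$ at infinity in sectors avoiding the negative axis, $\vartheta(\varrho)\to\pi/2$ as $\varrho\to\infty$. Hence $F$ decreases from $0$ to $-\infty$ along the curve. Parametrize it by $F(\zeta(t))=-t^2/2$ for $t>0$.

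Laplace inversion gives
$$\Pr(S\ge0)=\frac1\pi\operatorname{Im}\int_0^{i\infty}\frac{e^{F(\zeta)-z^2/2}}{\tau_0+\zeta}\,d\zeta .$$
Move the path to the curve. The connecting arcs contribute nothing in the limit, since $\operatorname{Re}F\le-\eta\varrho^2/2$ on them for large $\varrho$. Integration by parts yields
$$\Pr(S\ge0)=\frac1\pi\int_0^\infty t\,e^{-(t^2+z^2)/2}\arg\big(\tau_0+\zeta(t)\big)\,dt.\tag{7}$$
The same calculation for $\mathcal N(-z,1)$, on the vertical line, shows that $\Phi(-z)$ equals (7) with $\arg(z+it)$ in place of $\arg(\tau_0+\zeta(t))$.

*Comparison of the arguments.* The function $\sqrt{2G}$ is analytic off $(-\infty,-s_1]$, is positive on $(-s_1,\infty)$, and maps the upper half-plane into the lower one. Every such function has a Stieltjes representation [31, Ch. 7]:
$$\sqrt{2G(\zeta)}=c_0+\int_{[s_1,\infty)}\frac{\mu_2(ds)}{s+\zeta},\qquad c_0\ge0,\quad\mu_2\ge0.$$
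So $\zeta\sqrt{2G(\zeta)}$ preserves the upper half-plane, and its square is $2F$. It therefore equals $it$ at $\zeta(t)$, and it equals $-z$ at $-\tau_0$. The difference quotient between these two points is
$$\frac{z+it}{\tau_0+\zeta(t)}=c_0+\int\frac{s\,\mu_2(ds)}{(s-\tau_0)(s+\zeta(t))},$$
which has nonpositive imaginary part. Both arguments lie in $(0,\pi)$, so $\arg(z+it)\le\arg(\tau_0+\zeta(t))$. Now (7) proves the lemma. ∎

We can now finish the proof of Theorem 3. Write $a_{ji}=k_{ji}+5/2$, and let $\psi$ be the digamma function. For $a>0$ and $n,\tau\ge0$, the Weierstrass product gives
$$\log\frac{\Gamma(a+\tau n)}{\Gamma(a)}=\tau n\,\psi(a)+\tau^2\int_0^\infty\frac{\lceil sn-a\rceil_+}{s^2(s+\tau)}\,ds .$$
By the formula for Dirichlet moments, the posterior log moment generating function $\Lambda$ of $S$ has the form required in Lemma 4, with
$$s^2\mu(s)=\sum_j\Big(\sum_i\lceil sn_{ji}-a_{ji}\rceil_+-\big\lceil s|n_j|-|a_j|\big\rceil_+\Big).$$
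This is nonnegative by subadditivity, vanishes near zero, and is $O(s)$.

By Lemmas 2 and 3, with probability at least $1-\delta$ we have $N_j\hat q_{ji}\le k_{ji}+2$ and $\Lambda_{\hat q}\ge-z^2/2$ on $[0,\infty)$. Work on this event. Use the inequalities $\log(t-\frac12)\le\psi(t)\le\log t$, together with $|a_j|=N_j+\frac52B_j$. They give
$$\begin{aligned}\Lambda'(\tau)&=\sum_{j,i}n_{ji}\big[\psi(a_{ji}+\tau n_{ji})-\psi(|a_j|+\tau|n_j|)-\log p_{ji}+\varepsilon_j\big]\\&\ge\sum_{j,i}n_{ji}\Big[\log\frac{\hat q_{ji}^\tau}{p_{ji}}-\frac{5B_j}{2N_j}+\varepsilon_j\Big]=\ell(\hat q^\tau).\end{aligned}$$
Hence $\Lambda\ge-z^2/2$ on $[0,\infty)$, and Lemma 4 gives $\Pi(S\ge0)\ge\delta$. Part 1 follows from Lemma 1.

For part 2, put $\theta_j^\tau=(k_j+2+\tau n_j)/(\tilde N_j+\tau|n_j|)$. The same comparison gives $S(\theta^\tau)\ge\ell(\hat q^\tau)$, which is eventually positive. Let $\tau$ be the first nonnegative time at which $S(\theta^\tau)\ge0$. Then $\tau S(\theta^\tau)=0$, and the identity (5) for this path gives
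$$\sum_j\tilde N_j\,\mathrm{KL}(\tilde p_j\|\theta_j^\tau)=-\int_0^\tau S(\theta^s)\,ds\le-\Lambda_{\hat q}(\tau)\le z^2/2 .$$
By Lemma 1, $J^\varepsilon(\theta^\tau)\ge J(\theta^*)$. ∎

## 5 Extremal examples

This section shows that the constants of Theorem 1, and the order of the penalty in Theorem 3, cannot be reduced.

**The Gaussian penalty.** Take $\theta^*=0\in\mathbb R^D$, $\Psi=I$, one observation and a flat prior, so that $\varepsilon=D$. Let the only cost be $\mathbf 1\{\|y_1\|\le1\}$. Then
$$J^{c\varepsilon}(\theta)\le J(0)\exp\big(\|\theta\|-\tfrac12\|\theta\|^2+cD\big).$$
A posterior draw has unconditional law $\mathcal N(0,2I)$. For $c<1$ the exponent tends to $-\infty$ in probability as $D\to\infty$, so the coverage in part 1 tends to zero. Uniformly on the ellipsoid of part 2, $\|\theta\|=\sqrt D+O_P(1)$, so its coverage tends to zero for $c<1/2$.

**The quantile level.** Let $z,b>0$, $D=d=\rho=1$ and $\theta^*=b$. Take one observation, with feature $z/b$. Then $V=R^2/b^2$ and $\hat Y=(zW-b^2)/R$. Let the system make one call, with a small feature $\eta>0$, and pay $e^{y_1}$. The quantile at tail probability $\Phi(-R')$ covers exactly when $\hat Y+R'+\eta b/R\ge0$. This has probability
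$$\Phi\big((RR'-b^2+\eta b)/z\big).$$
If $R'<R$ and $\eta$ is small, this is less than $1-\delta$.

**The categorical penalty.** Take $m$ uniform distributions on $B\ge2$ outcomes, each sampled $N$ times. The system calls each one $B$ times. It pays one if every distribution returns $1,\dots,B$ in that order. For a constant penalty $\varepsilon$,
$$J^\varepsilon(\theta)=J(\theta^*)\exp\Big(B\sum_j\big[\varepsilon-\mathrm{KL}(p_j\|\theta_j)\big]\Big).$$
By the law of large numbers, coverage tends to zero as $m\to\infty$ unless $\varepsilon\ge\mathbb E\,\mathrm{KL}(p_1\|\theta_1)$. For any fixed Dirichlet prior, $N\,\mathrm{KL}(p_1\|\theta_1)$ converges in law to $\chi^2_{B-1}$. By Fatou's lemma, a penalty of at least $(1-o(1))(B-1)/N$ is necessary as $N\to\infty$. The penalty of Theorem 3 is asymptotically within a factor of seven of this.

## 6 Concluding remarks

An uncertainty set need not contain the true model in order to certify a policy. For the two model classes studied here, a dimension-free radius suffices once a second-order penalty is charged. A penalty of the same order turns a posterior quantile into a confidence bound. In the language of nested sets, the outer level needs a weight on the scale of the posterior variance.

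The theorems do not cover adaptively collected data, unknown noise covariance, misspecified dynamics, or unrestricted policy optimization on the certification data. They concern the exact quantile, so any Monte Carlo error in computing it must be accounted for separately. We make no claim about the cost of solving the shrunken robust problems. Finally, we do not know whether Theorem 3 holds for the uniform prior with a penalty of $(1+o(1))(B-1)/N$, which would match the last example.

## References

[1] H. Xu and S. Mannor. Distributionally robust Markov decision processes. *NIPS*, 2010.

[2] A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Oper. Res.*, 2005.

[3] G. Iyengar. Robust dynamic programming. *Math. Oper. Res.*, 2005.

[4] W. Wiesemann, D. Kuhn and B. Rustem. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

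[5] E. Delage and S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Oper. Res.*, 2010.

[6] M. Deisenroth and C. Rasmussen. PILCO: A model-based and data-efficient approach to policy search. *ICML*, 2011.

[7] Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.

[8] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi and W. Sun. Information theoretic regret bounds for online nonlinear control. *NeurIPS*, 2020.

[9] T. Yu et al. MOPO: Model-based offline policy optimization. *NeurIPS*, 2020.

[10] S. Vakili et al. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.

[11] M. Petrik and R. H. Russel. Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs. arXiv:1902.07605.

[12] J. Duchi, P. Glynn and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. *Math. Oper. Res.*, 2021.

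[13] B. Dai et al. CoinDICE: Off-policy confidence interval estimation. arXiv:2010.11652.

[14] Y. Duan and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. arXiv:2002.09516.

[15] Y. Feng, Z. Tang, N. Zhang and Q. Liu. Non-asymptotic confidence intervals of off-policy evaluation: Primal and dual bounds. arXiv:2103.05741.

[16] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.*, 2005.

[17] N. Vlassis and P. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[18] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661.

[19] P. Dayan and G. Hinton. Using expectation-maximization for reinforcement learning. *Neural Comput.*, 1997.

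[20] H. Akaike. A new look at the statistical model identification. *IEEE Trans. Automat. Control*, 1974.

[21] S. Kwapień. A remark on the median and the expectation of convex functions of Gaussian vectors. *Probability in Banach Spaces 9*, 1994.

[22] C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.

[23] J. Kuelbs and W. Li. Some shift inequalities for Gaussian measures. *High Dimensional Probability*, 1998.

[24] D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete*, 1984.

[25] A. Zubkov and A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.*, 2013.

[26] P. Harremoës. Bounds on tail probabilities for negative binomial distributions. *Kybernetika*, 2016.

[27] D. Belomestny, P. Ménard, A. Naumov, D. Tiapkin and M. Valko. Sharp deviations bounds for Dirichlet weighted sums with application to analysis of Bayesian algorithms. arXiv:2304.03056.

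[28] E. Andjel. Invariant measures for the zero range process. *Ann. Probab.*, 1982.

[29] R. Lugannani and S. Rice. Saddle point approximation for the distribution of the sum of independent random variables. *Adv. Appl. Probab.*, 1980.

[30] M. Kwaśnicki. Fluctuation theory for Lévy processes with completely monotone jumps. *Electron. J. Probab.*, 2019.

[31] R. Schilling, R. Song and Z. Vondraček. *Bernstein Functions*, 2nd edition. De Gruyter, 2012.
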